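# A Sharp Sample Size Threshold for Bilinear Sufficient Dimension Reduction with Gaussian Matrix Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse regression of a $p_1\times p_2$ Gaussian predictor on a $q_1\times q_2$ Gaussian response whose cross-covariance is a Kronecker product. The dimensions grow, while the sample size $n$ may stay fixed. Let $\mathrm{RV}$ be Escoufier's coefficient between predictor and response. For standardized data with $n\,\mathrm{RV}\ge1+\varepsilon$, a polynomial-time iteration estimates both Kronecker factors with an explicit, non-vanishing correlation. This requires that each matrix has comparable sides, that $p_k$ is at most polynomial in $q_k$, and that the factors have stable rank of order $q_k$. If $n\,\mathrm{RV}\le1-\varepsilon$ and the canonical correlations are equal and bounded away from one, no estimator achieves a non-vanishing correlation uniformly over the factors. Thus $n\,\mathrm{RV}=1$ is the exact minimax threshold, already for $n=2$. With an unknown, well-conditioned, separable error covariance, $(n-1)\mathrm{RV}\ge1+\varepsilon$ suffices. The lower bound rests on a new dimension-free inequality for truncated orthogonal matrices.

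## 1 Introduction

Matrix-valued measurements are often large and few. Bilinear models handle them by assigning one coefficient matrix to the rows and one to the columns. They are used in regression (Hoff 2015; Ding and Cook 2018) and in autoregression (Chen et al. 2021). Kapla and Bura (2025) make such a model the basis of *sufficient dimension reduction* (SDR), and prove consistency and asymptotic normality for fixed dimensions and $n\to\infty$. They also point out that their algorithm can be run when the reduction has more coordinates than there are observations. Their theory does not cover that case, and it leaves open whether such a sample says anything about the reduction.

Related small-sample results answer different questions. Drton et al. (2021) study the existence of the Kronecker covariance estimator, and Franks et al. (2021) bound its error. Bettache and Butucea (2023) estimate the mean of a bilinear model from one observation, where the factors are not identifiable. Luo and Zhang (2022) treat coefficients of low Tucker rank. Chizewer et al. (2026) study orthogonal isomorphism of random three-way tensors.

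Sharp thresholds are classical for a rank-one matrix observed in independent noise (Baik et al. 2005; Benaych-Georges and Nadakuditi 2012; Perry et al. 2018). A Kronecker product has rank one after rearrangement (Van Loan and Pitsianis 1993), but that theory does not apply here. For $d\times d$ data, the sample cross-covariance has $d^4$ entries built from only $2nd^2$ numbers, so its noise is far from independent. To our knowledge, no exact threshold was known for bilinear regression at bounded sample size.

Our contributions, for Gaussian data under the conditions in Section 6, are (i) a non-asymptotic impossibility theorem for $n\,\mathrm{RV}<1$ and equal canonical correlations, valid in all dimensions, (ii) a polynomial-time estimator for standardized data that succeeds for $n\,\mathrm{RV}>1$, together with its limiting accuracy, (iii) the same threshold for testing independence and for estimating the reduction subspaces, and (iv) the minimax sample size, to within one observation, for the normal model of Kapla and Bura with unknown covariance.

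As an example, let $U_1,U_2$ be unknown $d\times d$ orthogonal matrices and
$$X_i=\rho\,U_1F_iU_2^T+\sqrt{1-\rho^2}\,E_i,\qquad i=1,2,3,$$
where $F_i$ and $E_i$ have independent standard normal entries. Let $d\to\infty$. If $\rho^2<1/3$, no method can estimate $U_1$ with non-vanishing correlation from the three pairs $(X_i,F_i)$. If $\rho^2>1/3$, our estimator has squared cosine with $U_1$ tending to $1-1/(3\rho^2)$, at a cost of $O(d^3\log^2d)$ operations.

Section 2 fixes notation and Section 3 formulates the problem. Section 4 defines the estimators. Section 5 states the inequality behind the lower bound, and Section 6 states the statistical results. Section 7 discusses their scope. All proofs are in Appendix A.

## 2 Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and
$$\langle B,D\rangle=\operatorname{tr}(B^TD),\qquad \cos(B,D)=\frac{\langle B,D\rangle}{\|B\|_F\|D\|_F}.$$
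The index $k\in\{1,2\}$ denotes a mode. Throughout, $q_k\le p_k$, $c_k=q_k/p_k$, $\bar p=\max_kp_k$ and $\bar q=\max_kq_k$. A nonzero $p_k\times q_k$ matrix $D$ is *$K$-spread* if $\|D\|^2\le K\|D\|_F^2/q_k$. The set of $p\times q$ matrices with orthonormal columns is $\mathrm{St}(p,q)$.

For a permutation $\sigma\in S_m$, let $\operatorname{cyc}(\sigma)$ be its number of cycles. We write $\operatorname{tr}_\sigma Q$ for the product of $\operatorname{tr}Q^{j}$ over the cycle lengths $j$ of $\sigma$. The number of partitions of $m$ is $\operatorname{par}(m)$.

## 3 Problem Formulation

Let $X\in\mathbb R^{p_1\times p_2}$ be the predictor. It depends on the response $Y$ through a known matrix $F=F_Y\in\mathbb R^{q_1\times q_2}$, which may be $Y$ itself. We observe $n$ independent copies of $(X,F)$, assumed centered and jointly Gaussian with
$$\operatorname{cov}(\operatorname{vec}X,\operatorname{vec}F)=A=\alpha_2\otimes\alpha_1,\qquad \alpha_k\in\mathbb R^{p_k\times q_k}.$$
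Unknown means can be removed by orthogonal contrasts at the cost of one observation.

Let $\Sigma_X$ and $\Sigma_F$ be the covariance matrices of $\operatorname{vec}X$ and $\operatorname{vec}F$. Put $a=\|A\|_F$, $s_X=\|\Sigma_X\|_F$ and $s_F=\|\Sigma_F\|_F$. The coefficient of Escoufier (1973) is
$$\mathrm{RV}=\frac{a^2}{s_Xs_F}\in[0,1].$$

**Example 1 (Separable errors).** Let $\Sigma_F=I$ and $X=\alpha_1F\alpha_2^T+E$, where $\operatorname{vec}E\sim\mathcal N(0,\Sigma_2\otimes\Sigma_1)$ is independent of $F$. This is the normal model of Kapla and Bura (2025) with two modes and a Gaussian $F$. By their Theorem 1, $\beta_1^TX\beta_2$ is a sufficient reduction, where $\beta_k=\Sigma_k^{-1}\alpha_k$.

**Example 2 (Standardized model).** Let $\Sigma_X=I$ and $\Sigma_F=I$. Known separable marginal covariances reduce to this case by whitening. Here $\alpha_1^TX\alpha_2=\mathbb E(F\mid X)$ is a sufficient reduction.

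**Example 3 (Canonical model).** In Example 2, let all canonical correlations equal $\rho$, so that $A=\rho\,U_2\otimes U_1$ with $U_k\in\mathrm{St}(p_k,q_k)$. Then $\mathrm{RV}=\rho^2\sqrt{c_1c_2}$, and $P_k=U_kU_k^T$ projects onto the reduction subspace of mode $k$. If $p_k=q_k$ for both modes, this is also a case of Example 1.

The factors are identifiable only up to scale, so we measure accuracy by angles. A sequence of estimators *weakly recovers* $\alpha_k$ if, for some $\delta>0$, we have $\cos^2(\hat\alpha_k,\alpha_k)\ge\delta$ with probability tending to one.

## 4 Estimation

Since $\mathbb E[XMF^T]=\langle\alpha_2,M\rangle\alpha_1$, it is natural to alternate the maps $M\mapsto\sum_iX_iMF_i^T$ and $M\mapsto\sum_iX_i^TMF_i$. For bounded $n$, terms that use the same observation in two consecutive steps are not negligible. We give two ways to remove their effect.

Put $X_i^{(j)}=X_i$ for odd $j$ and $X_i^{(j)}=X_i^T$ for even $j$, and let $p_{(j)}$ be the number of rows of this matrix. Consider a word $w=(i_j,\dots,i_1)$ with letters in $\{1,\dots,n\}$, and let $w^-=(i_{j-1},\dots,i_1)$. Define
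$$X_\emptyset=I,\qquad X_{(i)}=X_i,\qquad X_{iw}=X_i^{(j+1)}X_w-\mathbf 1\{i=i_j\}\,p_{(j)}X_{w^-}.\tag{1}$$
Define $F_i^{(j)}$, $q_{(j)}$ and $F_w$ in the same way.

Let $t$ be the smallest odd integer with $t\ge\log^2\bar p$. Let $G$ be a $p_2\times q_2$ standard normal matrix independent of the data. For a set $\mathcal W$ of words of length $t$, the estimator is
$$\hat\alpha_1=\sum_{w\in\mathcal W}X_w\,G\,F_w^T.\tag{2}$$
We obtain $\hat\alpha_2$ by applying the same rule to the transposed data.

### 4.1 The Corrected Iteration

In the standardized model, let $\mathcal W$ contain all words. Define $M_j$, $L_{j,i}$ and $R_{j,i}$ as the sums of $X_wGF_w^T$, $X_{iw}GF_w^T$ and $X_wGF_{iw}^T$ over all words $w$ of length $j$. Substituting (1) gives
$$\begin{aligned}
L_{j,i}&=X_i^{(j+1)}M_j-p_{(j)}R_{j-1,i},\\
R_{j,i}&=M_j\big(F_i^{(j+1)}\big)^T-q_{(j)}L_{j-1,i},\\
M_{j+1}&=\sum_{i=1}^n\Big[X_i^{(j+1)}R_{j,i}-p_{(j)}R_{j-1,i}\big(F_i^{(j+1)}\big)^T\Big]+n\,p_{(j)}q_{(j)}M_{j-1}.
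\end{aligned}$$
Here $M_0=G$, terms with index $-1$ vanish, and $\hat\alpha_1=M_t$.

### 4.2 The Leave-One-Out Iteration

When the covariances are unknown, let $\mathcal W$ contain the words in which adjacent letters differ. The correction in (1) then never occurs, and $\hat\alpha_1=\sum_iM_{t,i}$, where
$$M_{1,i}=X_iGF_i^T,\qquad M_{j+1,i}=X_i^{(j+1)}\Big(\sum_{i'\ne i}M_{j,i'}\Big)\big(F_i^{(j+1)}\big)^T.$$

Both iterations take $O(n\bar p^2\bar q\log^2\bar p)$ arithmetic operations and have no tuning parameters. They adapt the non-backtracking idea from community detection (Krzakala et al. 2013; Bordenave et al. 2018; Hopkins and Steurer 2017). Recursion (1) is a matrix form of the Wick product of free probability (Bożejko et al. 1997).

## 5 Truncated Orthogonal Matrices

The lower bound requires control of all mixed trace moments of a corner of a random orthogonal matrix. This includes moments whose degree far exceeds the dimension.

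**Theorem 1 (Trace Moments).** *Let $1\le q\le p$, let $U,U'$ be independent and uniform on $\mathrm{St}(p,q)$, and put $Q=U^TU'$. For odd $m$, $\mathbb E\operatorname{tr}_\sigma Q=0$ for all $\sigma\in S_m$. For even $m$,*
$$\frac1{m!}\sum_{\sigma\in S_m}\Big(\frac pq\Big)^{\operatorname{cyc}(\sigma)}\big(\mathbb E\operatorname{tr}_\sigma Q\big)^2\le\operatorname{par}(m/2).$$

The right side is free of the dimensions and subexponential in $m$, which is what yields the exact constant in the threshold. The main step, Lemma 1, is a matrix counterpart of the Lebedev–Milin inequality (Milin 1977). Its proof uses Jucys–Murphy elements, whose connection with Haar integrals is well known (Zinn-Justin 2010).

## 6 Statistical Properties

### 6.1 Below the Threshold

**Theorem 2 (Impossibility).** *Consider the canonical model with arbitrary $n$ and $1\le q_k\le p_k$, and suppose that*
$$z=\max\{\rho^2,\ n\,\mathrm{RV}\}\in(0,1).$$
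*Draw $U_1,U_2$ independently and uniformly. Let $\mathbb P$ be the resulting law, and let $\mathbb P_0$ be the law of the data when $A=0$.*

*(a) The likelihood ratio of the data satisfies*
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le\prod_{j\ge1}\frac1{1-z^{2j}}.$$
*Hence, while $z$ stays bounded away from one, no test has both error probabilities tending to zero.*

*(b) There is a constant $C_z$, depending only on $z$, such that every estimator $\hat\alpha_k$ and every estimated orthogonal projection $\hat P_k$ of rank $q_k$ satisfy*
$$\mathbb E\cos^2(\hat\alpha_k,U_k)\le\frac{C_z}{(p_kq_k)^{1/2}},\qquad \frac{\mathbb E\operatorname{tr}(\hat P_kP_k)}{q_k}\le c_k+\frac{C_z}{(p_kq_k)^{1/4}}.$$

The estimators may be randomized. The value $c_k$ is what a subspace chosen without the data achieves.

### 6.2 Above the Threshold

We now consider sequences of models with $\bar q\to\infty$. The sample size may be fixed or may grow. The constants $K$ and $\varepsilon>0$ are fixed.

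**Condition 1.** For both modes, $\bar p\le Kp_k$ and $\bar q\le Kq_k$. Moreover, $\bar p\le\bar q^{\,K}$.

**Condition 2.** Both $\alpha_k$ are $K$-spread. Each of $\Sigma_X$ and $\Sigma_F$ is a sum of at most $K$ Kronecker products, whose mode-wise factors have operator norm at most $K$. Moreover, $s_X\ge\bar p/K$ and $s_F\ge\bar q/K$.

In the standardized model, Condition 2 only asks that the $\alpha_k$ be spread.

**Theorem 3 (Recovery).** *In the standardized model, assume Conditions 1 and 2 and $n\,\mathrm{RV}\ge1+\varepsilon$. Let $\hat\alpha_k$ be given by the corrected iteration.*

*(a) For both modes, $\cos^2(\hat\alpha_k,\alpha_k)=\omega_k+o_P(1)$, where*
$$\omega_k=\frac{1-(n\,\mathrm{RV})^{-2}}{1+p_kq_k/(na^2)}$$
*is bounded away from zero.*

*(b) The test that rejects $A=0$ when $\|\hat\alpha_1\|_F^2>\exp(t^{3/4})\,(ns_Xs_F)^t$ has both error probabilities tending to zero.*

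*(c) In the canonical model with $c_k\le1-1/K$, a randomized polynomial-time rule returns a projection $\hat P_k$ of rank $q_k$ with*
$$\mathbb E\operatorname{tr}(\hat P_kP_k)/q_k\ge c_k+\delta-o(1),$$
*where $\delta=\delta(K,\varepsilon)>0$.*

In the canonical model, Theorems 2 and 3 place the thresholds for testing, factor recovery and subspace recovery at the same point, $n\,\mathrm{RV}=1$. Unlimited computation does not lower it. The value $\omega_k$ equals the limiting overlap for a rank-one signal of size $\sqrt n\,a$ in a $p_1q_1\times p_2q_2$ matrix of independent standard noise (Benaych-Georges and Nadakuditi 2012). The corrected iteration attains this value even for $n=2$.

### 6.3 Unknown Covariances

**Theorem 4 (Unknown Covariances).** *Assume Conditions 1 and 2 and $\kappa=(n-1)\mathrm{RV}\ge1+\varepsilon$. Let $\hat\alpha_k$ be given by the leave-one-out iteration. There are deterministic numbers*
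$$\omega_k\ge\frac{\kappa-1}{\kappa-1+C(K)}$$
*such that, for every deterministic sequence of $K$-spread matrices $D$,*
$$\cos^2(\hat\alpha_k,D)=\omega_k\cos^2(\alpha_k,D)+o_P(1).$$

In particular, the directions of both factors are estimated consistently when $n\,\mathrm{RV}\to\infty$.

**Corollary 1 (Separable Errors).** *Assume Condition 1. Let $\mathcal M_K$ consist of the models of Example 1 in which the $\alpha_k$ are $K$-spread with $\|\alpha_k\|\le K$, and the unknown $\Sigma_k$ have eigenvalues in $[1/K,K]$.*

*(a) On $\mathcal M_K$, the leave-one-out iteration weakly recovers $\alpha_k$ and $\beta_k$ whenever $(n-1)\mathrm{RV}\ge1+\varepsilon$.*

*(b) Suppose $p_k\le Lq_k$, and fix $r\in(0,1)$ with $1/r$ not an integer. If $K$ is large enough in terms of $r$ and $L$, then the smallest sample size that allows weak recovery of $\beta_1,\beta_2$ uniformly over $\mathcal M_K\cap\{\mathrm{RV}\ge r\}$ is $\lceil1/r\rceil$ or $\lceil1/r\rceil+1$.*

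## 7 Discussion

The number of coordinates of a bilinear reduction does not by itself limit what a sample can reveal. In the models above, the sample size needed is $1/\mathrm{RV}$, which can stay bounded while $q_1q_2\to\infty$.

The lower bound uses equal canonical correlations. It is therefore a minimax statement, and other spectra may be easier. We do not settle the critical case $n\,\mathrm{RV}=1$, nor whether the extra observation in Corollary 1 is needed. We also do not claim that $\omega_k$ is the best possible accuracy above the threshold.

The results concern a Gaussian $F$, so they do not cover categorical responses or binary predictors. They are also specific to two modes, since the proof of Theorem 2 applies the Cauchy–Schwarz inequality to exactly two factors. For higher orders, the smooth trade-off between signal and running time in tensor PCA (Kothari and Xu 2025; Li 2025) suggests different behavior.

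## A Proofs

### A.1 The Lower Bound

Fix $1\le q\le p$ and put $c=q/p$. Identify real functions on $S_m$ with the group algebra, equipped with the inner product $\frac1{m!}\sum_\sigma f(\sigma)g(\sigma)$. The irreducible characters $\chi^\lambda$ are orthonormal. For a partition $\lambda$ with at most $q$ rows, put
$$\Psi_\lambda=\prod_{(i,j)\in\lambda}\frac{q+j-i}{p+j-i},$$
and put $\Psi_\lambda=0$ otherwise. Let $\Psi$ act as the scalar $\Psi_\lambda$ on the $\lambda$-isotypic component. Let $\Gamma$ be pointwise multiplication by $c^{\operatorname{cyc}(\sigma)}$.

**Lemma 1.** $\Psi\preceq\Gamma$.

*Proof.* If $p=q$, then $\Psi$ is a projection and $\Gamma=I$. Assume $p>q$.

Let $J_i$ be left multiplication by the sum of the transpositions $(j\ i)$ with $j<i$. We use the following standard fact (Okounkov and Vershik 1996). The group algebra is an orthogonal sum of subspaces indexed by standard Young tableaux with $m$ boxes. On each subspace, $J_i$ acts as the content (column minus row) of the box containing $i$. Each subspace is isotypic for $S_i$, with type given by the first $i$ boxes.

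Let $\Psi^{(i)}$ be left multiplication by the central element of $\mathbb R[S_i]$ with eigenvalues $\Psi_\lambda$, $|\lambda|=i$. Thus $\Psi^{(0)}=I$ and $\Psi^{(m)}=\Psi$. Let $W$ be the range of $\Psi^{(i-1)}$. It corresponds to tableaux whose first $i-1$ boxes occupy at most $q$ rows. On $W$ we therefore have $J_i\succeq-q$, so $p+J_i$ is positive definite, and
$$\Psi^{(i)}=\Psi^{(i-1)}\,\frac{q+J_i}{p+J_i}\quad\text{on }W,\qquad \Psi^{(i)}=0\quad\text{on }W^\perp.$$

Let $e_i$ be multiplication by the indicator that $i$ is the smallest element of its cycle. This projection has two properties.

* It commutes with left multiplication by $S_{i-1}$, which leaves any cycle contained in $\{i,\dots,m\}$ unchanged. Hence it commutes with $\Psi^{(i-1)}$ and preserves $W$.
* It satisfies $e_iJ_ie_i=0$. Indeed, if $i$ is smallest in its cycle and $j<i$, then multiplication by $(j\ i)$ merges the cycles of $j$ and $i$.

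For $v\in W$, put $y=e_iv/p$. Then
$$\langle v,(p+J_i)^{-1}v\rangle\ge2\langle v,y\rangle-\langle y,(p+J_i)y\rangle=\frac{\langle v,e_iv\rangle}p.$$
Consequently, on $W$,
$$\frac{q+J_i}{p+J_i}=I-(p-q)(p+J_i)^{-1}\preceq I-(1-c)e_i=:B_i.$$
Since $B_i$ and $J_i$ both commute with $\Psi^{(i-1)}\succeq0$, we obtain
$$\Psi^{(i)}\preceq B_i^{1/2}\Psi^{(i-1)}B_i^{1/2}.$$
The $B_i$ commute with one another, so induction gives $\Psi\preceq B_1\cdots B_m$. Every cycle has exactly one smallest element, so this product is $\Gamma$. ∎

**Proof of Theorem 1.** The nonzero eigenvalues of $Q$ are distributed as those of $PO$, where $O$ is Haar orthogonal and $P$ is a fixed projection of rank $q$.

We use the following facts on Schur polynomials $s_\lambda$ and zonal polynomials $Z_\mu$ (Macdonald 1995, Ch. VII, §§2–3). The mean $\mathbb Es_\lambda(PO)$ vanishes unless $\lambda=2\mu$, that is, unless all rows of $\lambda$ are even. In that case it equals $Z_\mu(1^q)/Z_\mu(1^p)$, where $Z_\mu(1^p)=\prod_{(i,j)\in\mu}(p+2j-i-1)$.

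By Frobenius' formula, $\operatorname{tr}_\sigma Q=\sum_\lambda\chi^\lambda(\sigma)s_\lambda(Q)$. Hence $\phi(\sigma)=\mathbb E\operatorname{tr}_\sigma Q$ vanishes for odd $m$. For even $m$,
$$\phi=\sum_\mu\psi_\mu\chi^{2\mu},\qquad\psi_\mu=\prod_{(i,j)\in\mu}\frac{q+2j-i-1}{p+2j-i-1},$$
where $\mu$ ranges over partitions of $m/2$ with at most $q$ rows.

Each box $(i,j)$ of $\mu$ gives two boxes of $2\mu$, with contents $2j-i-1$ and $2j-i$. The ratio $(q+x)/(p+x)$ is nondecreasing in $x$, so $\psi_\mu^2\le\Psi_{2\mu}$. Thus $\phi=\Psi^{1/2}\zeta$ with $\|\zeta\|^2\le\operatorname{par}(m/2)$. Lemma 1 gives $\|\Gamma^{-1/2}\Psi^{1/2}\|\le1$. Therefore $\|\Gamma^{-1/2}\phi\|^2\le\operatorname{par}(m/2)$, which is the claim. ∎

**Proof of Theorem 2.** We use the second moment method, as in Perry et al. (2018) and Banks et al. (2018).

(a) Let $\mathcal L_U$ be the likelihood ratio against $\mathbb P_0$ for fixed $U=(U_1,U_2)$. If $\|\Delta\|,\|\Delta'\|<1$, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\Delta')$ against $\mathcal N(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. Here $\Delta$ has zero diagonal blocks and off-diagonal blocks $A$ and $A^T$. Hence
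$$\mathbb E_0[\mathcal L_U\mathcal L_{U'}]=\Lambda^n,\qquad\Lambda=\det(I-\rho^2Q_2\otimes Q_1)^{-1},\qquad Q_k=U_k^TU_k'.$$
For real $\nu>0$, the exponential formula gives the uniformly convergent series
$$\Lambda^\nu=\sum_{m\ge0}\frac{\rho^{2m}}{m!}\sum_{\sigma\in S_m}\nu^{\operatorname{cyc}(\sigma)}\operatorname{tr}_\sigma Q_1\,\operatorname{tr}_\sigma Q_2.$$
Put $z_\nu=\max\{\rho^2,\nu\,\mathrm{RV}\}$. Since $\operatorname{cyc}(\sigma)\le m$,
$$\rho^{2m}\nu^{\operatorname{cyc}(\sigma)}\le z_\nu^m\,(c_1c_2)^{-\operatorname{cyc}(\sigma)/2}.$$
Take expectations over the independent matrices $Q_1,Q_2$. The Cauchy–Schwarz inequality on $S_m$ and Theorem 1 then give, for $z_\nu<1$,
$$\mathbb E\Lambda^\nu\le\sum_{j\ge0}\operatorname{par}(j)\,z_\nu^{2j}=\prod_{j\ge1}(1-z_\nu^{2j})^{-1}.\tag{3}$$
The choice $\nu=n$ proves the bound. It implies $\mathbb P(\mathcal E)^2\le C_z\mathbb P_0(\mathcal E)$ for every rejection region $\mathcal E$, which rules out consistent tests.

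(b) Let $g(U)$ take values in a Euclidean space, and let $\hat g$ be an estimator with $\|\hat g\|\le1$. Then
$$\mathbb E\langle\hat g,g(U)\rangle=\mathbb E_0\big\langle\hat g,\mathbb E_U[\mathcal L_Ug(U)]\big\rangle\le\big(\mathbb E[\Lambda^n\langle g(U),g(U')\rangle]\big)^{1/2}.$$
Apply Hölder's inequality and (3) with $\nu=n/\sqrt z$, for which $z_\nu\le\sqrt z$. With $s=(1-\sqrt z)^{-1}$, this gives
$$\mathbb E\langle\hat g,g(U)\rangle\le C_z\,\big\|\langle g(U),g(U')\rangle\big\|_{L^s}^{1/2}.\tag{4}$$

First take $g=U_k\otimes U_k$ and $\hat g=\hat\alpha_k\otimes\hat\alpha_k/\|\hat\alpha_k\|_F^2$. The inner product on the right of (4) is $(\operatorname{tr}Q_k)^2$. Keeping only the identity permutation in Theorem 1 gives $\mathbb E(\operatorname{tr}Q_k)^m\le C_mc_k^{m/2}$ for even $m$. Thus $q_k\,\mathbb E\cos^2(\hat\alpha_k,U_k)\le C_z\sqrt{c_k}$.

Next take $g=P_k-c_kI$ and $\hat g=\hat P_k/\sqrt{q_k}$. The inner product is now $\|Q_k\|_F^2-c_kq_k$, which vanishes if $q_k=p_k$. Otherwise it is distributed as a centered $2\sqrt{q_k}$-Lipschitz function of a Haar matrix in $SO(p_k)$. A centered $1$-Lipschitz function on $SO(p)$ has sub-Gaussian norm $O(p^{-1/2})$ (Meckes 2019, Ch. 5). The $L^s$ norm in (4) is therefore at most $C_z\sqrt{c_k}$, and the second bound follows. ∎

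### A.2 The Pairing Expansion

We treat both iterations together. Put $n_*=n$ for the corrected iteration and $n_*=n-1$ for the leave-one-out iteration. Let $\kappa=n_*\mathrm{RV}\ge1+\varepsilon$, which forces $n_*\ge2$. Constants $C$ depend only on $K$ unless stated otherwise.

Put $u_k=\alpha_k/\|\alpha_k\|_F$, and define a linear map from $\mathbb R^{p_2\times q_2}$ to $\mathbb R^{p_1\times q_1}$ by
$$\Phi(M)=a^{-t}\,\mathbb E_w[X_wMF_w^T],$$
where $w$ is uniform on $\mathcal W$. By (2), $\hat\alpha_1$ is a multiple of $\Phi(G)$. For a $K$-spread $p_1\times q_1$ matrix $D$ with $\|D\|_F=1$, we study
$$T_1=\operatorname{tr}(\Phi\Phi^T),\qquad T_2=\operatorname{tr}\big((\Phi\Phi^T)^2\big),\qquad T_3=\|\Phi^T(D)\|_F^2.$$
With independent words $w,w'$,
$$\begin{aligned}T_1&=a^{-2t}\,\mathbb E_{w,w'}\big[\operatorname{tr}(X_wX_{w'}^T)\operatorname{tr}(F_wF_{w'}^T)\big],\\ T_3&=a^{-2t}\,\mathbb E_{w,w'}\operatorname{tr}\big(D^TX_wX_{w'}^TDF_{w'}F_w^T\big).\end{aligned}$$
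The statistic $T_2$ has the same form as $T_1$, with four words.

**Polygons.** Let $T$ be one of the $T_i$ or $T_i^2$. It involves $N\le8t$ letter *positions*. The positions of a factor $T_1$ or $T_2$ lie on a circle, and those of a factor $T_3$ lie on a line. Let $f\le2$ be the number of lines. Consecutive words meet at a *junction*. It has mode 1 if their left ends meet and mode 2 if their right ends meet.

View each trace as a polygon whose sides are the data matrices of the uncorrected products. Each position supplies one $X$-side and one $F$-side, and each side has one end of each mode. A corner is *marked* if it lies at the end of a word. The matrices $D$ sit in marked corners. There are at most four polygons and at most sixteen marked corners.

**Pairings.** Let $\pi$ be a pairing of the $2N$ sides. Let $\Pr(\pi)$ be the probability, over the words, that paired sides carry equal letters. Let $\operatorname{val}(\pi)$ be the sum over all matrix indices after each pair is replaced by its covariance within one observation.

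A *fold* is a pair of sides that meet at an unmarked corner. We claim that
$$\mathbb ET=a^{-N}\sum_{\pi\text{ without folds}}\Pr(\pi)\operatorname{val}(\pi).\tag{5}$$
For the leave-one-out iteration this is Wick's formula, because a fold forces $\Pr(\pi)=0$. For the corrected iteration, (1) expands $X_w$ as a sum over sets $\mathcal F$ of disjoint adjacent pairs. Each such pair is replaced by its expectation, and the term has sign $(-1)^{|\mathcal F|}$. The same holds for $F_w$. After applying Wick's formula, each $\pi$ has coefficient $\sum(-1)^{|\mathcal F|}$, summed over subsets of its folds. This is zero unless $\pi$ has no fold, which proves (5).

Glue paired sides, matching ends of equal mode. This gives a graph $\mathcal G_\pi$ with $N$ edges. Its $V$ vertices are the classes of identified corners. Define the *defect*
$$g=f+N-V.$$
The graph has at most four components, so $g\ge-4$.

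A position is a *rung* if its $X$-side is paired with its own $F$-side. Let $b$ be the number of positions that are not rungs. Let $x$ be the number of $XX$ pairs, which equals the number of $FF$ pairs. Then $x\le b/2$.

The next lemma reduces a pairing to a few long paths, in the manner of Feldheim and Sodin (2010).

**Lemma 2.** *At most $(Ct)^{C(g+5)}$ pairings without folds have defect $g$. Each satisfies*
$$\Pr(\pi)\le n_*^{-b/2},\qquad|\operatorname{val}(\pi)|\le C^{g+5}\,\eta\,\bar q^{-g}(s_Xs_F)^xa^{N-2x}.\tag{6}$$
*Here $\eta=\bar p^{\,2}$ if some component of $\mathcal G_\pi$ has only $X$-sides, and $\eta=1$ otherwise. Consequently,*
$$a^{-N}\Pr(\pi)|\operatorname{val}(\pi)|\le C^{g+5}\,\eta\,\bar q^{-g}\kappa^{-b/2}.\tag{7}$$

*Proof. Counting.* Call a vertex *plain* if it has degree two and contains no marked corner, and *special* otherwise. As there are no folds, a vertex of degree one is a marked corner. Since $\sum_v(\deg v-2)=2(N-V)$, there are at most $2(N-V)+32$ special vertices.

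Every component contains a special vertex. The edges therefore split into *runs*, which are maximal paths whose interior vertices are plain. If there are $V_s$ special vertices, the number of runs is
$$J=V_s+N-V\le3g+32.$$
A run pairs consecutive sides of one matrix product with consecutive sides of another, or of the same one. It is specified by its first pair, two directions and its length. This leaves at most $Ct^3$ choices per run and proves the count.

*Probability.* The pairing partitions the positions into classes that must carry equal letters. Every position that is not a rung lies in a class of size at least two. Reveal the letters in order. At least $b/2$ of them must repeat a specified earlier letter, and each does so with conditional probability at most $1/n_*$.

*Value.* For $Z,Z'\in\{X,F\}$, define $\mathcal S_{ZZ'}(M)=\mathbb E[ZMZ'^T]$. Summing the interior indices of a run of length $j$ gives an alternating product of $j$ factors $\mathcal S_{ZZ'}$ and $\mathcal S_{ZZ'}^T$.

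The operator $\mathcal S_{XX}$ is a rearrangement of $\Sigma_X$, so its norm is at most $s_X$. By Condition 2, $s_X\asymp\bar p$, and $\mathcal S_{XX}$ is a sum of at most $K$ maps $M\mapsto\langle B',M\rangle B$ with $\|B\|,\|B'\|\le K$. Expand the first and last factor of the run in this way. For $j\ge2$, the resulting scalar coefficients are at most $C\bar p\,s_X^{j-2}$. Hence, for every $j\ge1$,
$$\text{the run equals }\ \frac{s_X^j}{\bar p}\ \text{ times a sum of at most }K^2\text{ maps }M\mapsto\langle B',M\rangle B\text{ with }\|B\|,\|B'\|\le C.\tag{8}$$
The same statement holds for an $FF$ run with prefactor $s_F^j/\bar q$. It holds for an $XF$ run with prefactor $a^j/\bar q$, because $\mathcal S_{XF}(M)=a\langle u_2,M\rangle u_1$ and $\|\sqrt{\bar q}\,u_k\|\le K$. Similarly, the two copies of $D$ on each line contribute a factor $1/\bar q$ and two matrices of bounded norm.

After these expansions, each special vertex $v$ contributes the trace of a product of at most $2\deg v$ matrices of bounded norm. Call $v$ *pure* if it meets only $X$-sides. The trace is at most $\bar p\,C^{\deg v}$ for pure $v$. Otherwise the product has rank at most $\bar q$, and the trace is at most $\bar q\,C^{\deg v}$. The special degrees sum to $2J$, and $V_s-J-f=-g$. Thus
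$$|\operatorname{val}(\pi)|\le C^{J+1}\bar q^{-g}(\bar p/\bar q)^y(s_Xs_F)^xa^{N-2x},$$
where $y$ is the number of pure special vertices minus the number of $XX$ runs.

Consider the graph formed by the $XX$ runs. Each of its components has at most one more vertex than it has runs. It therefore contributes at most zero to $y$ unless all its vertices are pure. In that case it contributes at most one, and it is a whole component of $\mathcal G_\pi$. There are at most two such components, which proves (6).

Finally, (7) follows from $x\le b/2$ and $\mathrm{RV}\le1$. ∎

We next identify the terms that survive in the limit. Let $X_1',X_2',\dots$ and $F_1',F_2',\dots$ be mutually independent copies of $X$ and of $F$. For $\ell\ge1$, put
$$v_1(\ell)=a^{-2\ell}\,\mathbb E\big\|(X_1'X_2'^TX_3'\cdots)\,u\,(F_1'F_2'^TF_3'\cdots)^T\big\|_F^2.$$
Each product has $\ell$ factors, and $u$ is the one of $u_1,u_2$ whose mode fits. Define $v_2(\ell)$ in the same way for the transposed data. Put
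$$h_k=1+\sum_{\ell\ge1}\varpi_\ell\,v_k(\ell),\qquad\varpi_\ell=n^{-1}n_*^{1-\ell}.$$
Applying (8) and its $FF$ version to the identity matrix shows that $0\le v_k(\ell)\le C\,\mathrm{RV}^{-\ell}$. Hence
$$1\le h_k\le1+\frac C{\kappa-1}.\tag{9}$$

**Lemma 3.** *The differences $T_1-h_1h_2$, $\ T_2-(h_1h_2)^2$ and $T_3-h_2\langle D,u_1\rangle^2$ tend to zero in $L^2$.*

*Proof.* We evaluate (5) for $T=T_i$ and for $T=T_i^2$. By Condition 1, $t^C/\bar q\to0$ for every fixed $C$.

*Negligible terms.* If some word has no rung, then $b\ge t$. By Lemma 2, all such pairings contribute at most $\bar p^{\,C}\kappa^{-t/2}$ in total. This tends to zero because $t\ge\log^2\bar p$.

From now on every word has a rung, so $\eta=1$. The pairings with $g\ge1$ contribute at most $\sum_{g\ge1}(Ct)^{C(g+5)}\bar q^{-g}=o(1)$.

*Terms with $g\le0$.* Suppose there are $R$ rungs. They cut the circles and lines into $R+f$ segments, some of which may be empty. Each segment contains at most one junction.

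Delete the rung edges from $\mathcal G_\pi$. In the remaining graph, each segment defines a closed walk that goes out along its $X$-sides and returns along its $F$-sides. These walks cover all vertices and edges, so there are at most $R+f$ components. Therefore $V-(N-R)\le R+f$, that is, $g\ge0$. Equality forces the walks to be vertex-disjoint and each of them to trace a tree.

A tree with an edge has at least two leaves, and at a leaf two consecutive sides of the walk are paired. This cannot happen at an unmarked corner within the outward or return part, since the pair would be a fold. It cannot happen where the walk turns around, since the pair would be a rung. Only the $X$-corner and the $F$-corner of a junction remain.

A nonempty segment thus has a junction in its interior, and its tree is the path between those two corners. Suppose it has $\ell$ positions before the junction and $\ell'$ after it. The two arcs of the walk between the corners have lengths $2\ell$ and $2\ell'$, and each traverses the path once. So $\ell=\ell'$, and the sides are paired by reflection in the junction, $X$ with $X$ and $F$ with $F$.

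The surviving pairings are therefore indexed by one *depth* $\ell\ge0$ at each junction, with all other positions being rungs.

*Their values.* After division by $a$, a rung inserts the rank-one map $M\mapsto\langle u_2,M\rangle u_1$ or its adjoint. Hence $a^{-N}\operatorname{val}(\pi)$ factorizes. A junction of mode $k$ and depth $\ell$ gives $v_k(\ell)$, with $v_k(0)=1$. Each end of a line gives $\langle D,u_1\rangle$.

*Their probabilities.* The constraint at a junction of depth $\ell$ is that two words share their $\ell$ nearest letters. For the corrected iteration, $\Pr(\pi)=\prod\varpi_\ell$, where the product is over junctions and $\varpi_0=1$.

For the leave-one-out iteration, a word is a stationary random walk on the complete graph with $n\ge3$ vertices. Its $j$-step transition probabilities are $n^{-1}(1+O(2^{-j}))$, uniformly in $n$. So $\Pr(\pi)=(1+o(1))\prod\varpi_\ell$ uniformly when all depths are at most $t/4$. In both cases, the terms with a larger depth contribute $o(1)$ by (7).

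Summing over depths now gives a factor $h_k$ for each junction of mode $k$, up to a total error $o(1)$. The statistic $T_1$ has one junction of each mode, and $T_2$ has two of each. The statistic $T_3$ has one junction of mode 2 and two line ends. For $T_i^2$ all these counts double. The first two moments therefore match those of the stated values, which are bounded by (9). ∎

### A.3 The Upper Bounds

**Proof of Theorem 4 and Theorem 3(a).** Let $\sigma_1$ be the largest singular value of $\Phi$, with unit left and right singular vectors $y_1,y_2$. Since $\sigma_1^2\ge T_2/T_1$, Lemma 3 gives
$$\sigma_1^2=h_1h_2+o_P(1),\qquad T_1-\sigma_1^2=o_P(1).$$
Thus $\Phi$ differs from the map $M\mapsto\sigma_1\langle y_2,M\rangle y_1$ by $o_P(1)$ in Hilbert–Schmidt norm. As $G$ is independent of the data,
$$\Phi(G)=\sigma_1\langle y_2,G\rangle y_1+o_P(1)$$
in Frobenius norm, and $\langle y_2,G\rangle$ is standard normal. Hence
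$$\hat u:=\hat\alpha_1/\|\hat\alpha_1\|_F=\pm y_1+o_P(1).\tag{10}$$
Also $T_3=\sigma_1^2\langle D,y_1\rangle^2+o_P(1)$. By Lemma 3,
$$\cos^2(\hat\alpha_1,D)=h_1^{-1}\cos^2(\alpha_1,D)+o_P(1).$$
Transposing the data gives the same result for mode 2. With $\omega_k=1/h_k$ and (9), this proves Theorem 4.

In the standardized model,
$$v_1(\ell)=a^{-2\ell}(p_1q_1)(p_2q_2)(p_1q_1)\cdots,$$
with $\ell$ bracketed factors. Put $\gamma_k=na^2/(p_kq_k)$, so that $\gamma_1\gamma_2=(n\,\mathrm{RV})^2$. For the corrected iteration, summing the geometric series gives
$$h_k=\frac{1+\gamma_k^{-1}}{1-(\gamma_1\gamma_2)^{-1}}.$$
The choice $D=u_k$ proves Theorem 3(a). ∎

**Proof of Theorem 3(b).** Under the alternative,
$$\|\hat\alpha_1\|_F^2=(na)^{2t}\|\Phi(G)\|_F^2=\kappa^t(ns_Xs_F)^t\|\Phi(G)\|_F^2.$$
The last factor is bounded away from zero in probability, so the power tends to one.

If $A=0$, then $\mathbb E\|\hat\alpha_1\|_F^2=n^{2t}\sum_\pi\Pr(\pi)\operatorname{val}(\pi)$, summed over the pairings for $T_1$ that have no folds and no $XF$ pairs. These have $b=2t$ and $x=t$. The count in Lemma 2 and the bounds (6) apply to them unchanged, and give
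$$\mathbb E\|\hat\alpha_1\|_F^2\le\bar p^{\,C}(ns_Xs_F)^t.$$
Since $t^{3/4}/\log\bar p\to\infty$, Markov's inequality shows that the size tends to zero. ∎

**Proof of Theorem 3(c).** Take $k=1$, write $c=c_1$, and let constants depend on $\varepsilon$ as well. By (9), $\omega_1\ge\omega_0$ for a constant $\omega_0>0$.

If $c\le\omega_0/2$, let $\hat P_1$ be a projection of rank $q_1$ whose range contains the columns of $\hat\alpha_1$. The Cauchy–Schwarz inequality gives $\operatorname{tr}(\hat P_1P_1)/q_1\ge\cos^2(\hat\alpha_1,U_1)$, which suffices. So assume $\omega_0/2<c\le1-1/K$.

*Step 1: excess mass in the subspace.* Insert $P_1$ in the $X$-corner at the mode 1 junction of $T_1$. The new statistic is the squared Hilbert–Schmidt norm of $M\mapsto P_1\Phi(M)$. Lemmas 2 and 3 extend to it, since the corner is marked and $\|P_1\|=1$.

In $h_1$, the term of depth zero is unchanged, because $P_1u_1=u_1$. Every other term is multiplied by $\operatorname{tr}P_1/p_1=c$. Using (10),
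$$\|P_1\hat u\|_F^2=\frac{1+c(h_1-1)}{h_1}+o_P(1)=c+(1-c)\omega_1+o_P(1).\tag{11}$$

*Step 2: a fourth moment.* Let $\xi=\Phi(u_2)$. Lemma 3 for the transposed data gives $\|\xi\|_F^2=h_1+o_P(1)$. Hence $\xi/\sqrt{h_1}=\pm\hat u+o_P(1)$. We claim that
$$\mathbb E\|\xi\xi^T\|_F^2\le C/\bar q.\tag{12}$$
The statistic $\bar q\,\|\xi\xi^T\|_F^2$ is a single polygon with four words and four corners carrying $u_2$. Formula (5) and the proof of Lemma 2 apply with $f=1$ and $\eta=1$. The graph is connected, so $g\ge0$, and the terms with $g\ge1$ contribute $o(1)$.

If $g=0$, the graph is a tree, so the pairing is non-crossing. Consider a rung, and the sides between its $X$-side and its $F$-side on the arc through that word's $u_2$ corner. These sides are paired among themselves. Only one adjacent pair is allowed on this arc, so their pairing is fully nested and consists of rungs. Thus the positions that are not rungs form an initial segment of each word.

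Given $b$, there are at most $(b+1)^4$ choices of these segments. Their $2b$ sides form a bounded number of runs. So at most $C(b+1)^C$ pairings have $g=0$ and this value of $b$. By (7), their total is at most $\sum_bC(b+1)^C\kappa^{-b/2}\le C$, which proves (12).

*Step 3: rounding.* Put $S=q_1\hat u\hat u^T$ and $S'=q_1\xi\xi^T/h_1$. They differ by $o_P(q_1)$ in nuclear norm. For a constant $\tau>0$,
$$\operatorname{tr}(S-\tau I)_+\le\min\big\{q_1,\ \|S'\|_F^2/\tau+o_P(q_1)\big\}.$$
Let $H=\{S-(S-\tau I)_+\}/\tau$, so that $0\preceq H\preceq I$. By (11) and (12),
$$\mathbb E\langle H,P_1-cI\rangle\ge\frac{q_1}{\tau}\Big((1-c)\omega_1-\frac C\tau-o(1)\Big).$$
For a sufficiently large constant $\tau$, the right side is at least a positive constant times $q_1$.

The matrix
$$H'=cI+\min(c,1-c)\Big(H-\frac{\operatorname{tr}H}{p_1}I\Big)$$
has trace $q_1$ and eigenvalues in $[0,1]$. Select $q_1$ of its eigenvectors by systematic sampling, using the eigenvalues as inclusion probabilities. Let $\hat P_1$ project onto their span. Its conditional mean is $H'$, so
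$$\mathbb E\operatorname{tr}(\hat P_1P_1)=cq_1+\min(c,1-c)\,\mathbb E\langle H,P_1-cI\rangle.$$
This proves the claim. ∎

**Proof of Corollary 1.** (a) In Example 1,
$$\Sigma_X=\alpha_2\alpha_2^T\otimes\alpha_1\alpha_1^T+\Sigma_2\otimes\Sigma_1.$$
After enlarging the constant, Condition 2 holds and $\beta_k$ is spread. The eigenvalue bounds on $\Sigma_k$ give $\cos^2(\alpha_k,\beta_k)\ge K^{-2}$. Apply Theorem 4 with $D=\alpha_k$ and with $D=\beta_k$. Its conclusion holds along every admissible sequence, so it is uniform.

(b) By (a), $n=\lceil1/r\rceil+1$ suffices. For the converse, let $n\le\lfloor1/r\rfloor$, and choose $\rho^2\in(r,1)$ with $\lfloor1/r\rfloor\rho^2<1$. For orthogonal $q_k\times q_k$ matrices $U_k$ and $\delta\in(0,1)$, take
$$\alpha_k=\sqrt\rho\begin{pmatrix}U_k\\0\end{pmatrix},\qquad\Sigma_k=\sqrt{1-\rho^2}\begin{pmatrix}I_{q_k}&0\\0&\delta I\end{pmatrix}.$$
Then $\mathrm{RV}\ge\rho^2/\sqrt{1+\delta^2L^2}$, which is at least $r$ for small $\delta$. These models belong to $\mathcal M_K$ for large $K$.

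The leading $q_1\times q_2$ block of $X$ follows the square canonical model with $n\rho^2<1$. The other entries are independent noise whose law does not depend on $U_1,U_2$. Since $\beta_k$ is a multiple of $\alpha_k$, Theorem 2(b) rules out uniform weak recovery. ∎
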